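# Loss Jump from Collocation Sampling: An Error Floor and a Speed Limit for SGD in Solving PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a neural network is pre-trained on solution data and then trained on a PDE residual, its error can jump. We prove that resampling the collocation points produces such a jump, and we bound the cost of avoiding it. We study plain stochastic gradient descent (SGD) with independent points and measure errors in mean square.

For smooth networks of any depth and width, and for nonlinear equations, the squared error is at least a constant times $\eta/B$ times the model loss after a short time. Here $\eta$ is the step size and $B$ the batch size. The bound requires local derivative bounds and a nondegeneracy condition.

For linear equations in the kernel regime we prove more. Under assumptions that hold for tanh networks and the Poisson problem, the jump factor tends to infinity with the pre-training time, unless the initial error is a finite sum of kernel eigenfunctions. Under nondegeneracy alone, no deterministic schedule of small steps and batch sizes gives the model loss a smaller cumulative error than the data loss, up to a constant and a logarithm.

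On the torus we find the limiting error spectrum exactly. We also show that, for an error of one frequency, a residual continuation method achieves the best jump-free speed among all adaptive reweightings of the residual.

## 1 Introduction

A neural network can be fitted to the solution of a partial differential equation (PDE) in two ways. The *data loss* compares the output with the solution. The *model loss* measures the residual of the equation [2]. It is natural to pre-train with the first and refine with the second.

Wang, Zhang, Zhang and Xu [1] found that the error jumps at the moment of this switch. They also found that its spectrum changes: after the switch the lowest frequencies carry most of the error. Under the data loss, by the frequency principle, these are learned first [3, 4]. They asked whether a pre-trained network is a suitable starting point for the model loss, and whether adaptive strategies or frequency-dependent weights can reduce the jump.

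Much of the theory of the model loss rests on the neural tangent kernel [5, 6]. The analysis in [1] assigns each frequency a convergence rate under gradient flow. Related works show that derivatives in the loss speed up the learning of high frequencies [7, 8, 9]. However, if every frequency simply decays at its own rate, the error cannot grow. Moreover, four of the five equations in [1] are trained with fresh Monte Carlo points at every epoch, which gradient flow does not describe.

Sampling noise is well understood for regression. Its size is proportional to the loss [11, 12]. The resulting weight fluctuations, and their trade-off with learning speed, go back to the LMS filter [10]. Loss curves of linear models are obtained in [13, 14, 15], and we use the convolution equations of those works. In regression, a small step changes the error only by a small fraction. For a PDE, the noise is proportional to a *derivative* norm of the error, and it is deposited in the low frequencies of the *solution*. It can therefore exceed the pre-trained error by an arbitrarily large factor.

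In this work we turn that mismatch into the following results, under the assumptions of Section 2.

- **An error floor.** Theorem 1 bounds the error from below by the model loss. It applies to finite deep networks and nonlinear equations, whenever the parameter is regular, and it does not assume lazy training. For well-posed linear problems in the kernel regime, Theorem 2 shows that the bound is sharp and that the jump is unbounded.
- **A speed limit.** Smaller steps lower the floor but slow down training. Theorem 3 gives a trade-off between the jump and the number of samples for stable equations. In the kernel regime, Theorem 4 shows for every target that sampling cancels the speed advantage of the model loss, as measured by cumulative error.
- **Frequency bias and an optimal remedy.** On the torus, Theorem 5 gives the limiting error spectrum. Theorem 6 shows that adaptive reweighting recovers the square root of the lost speed-up factor at each frequency, and no more.

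All proofs are in the appendix.

## 2 Training with Data Loss and with Sampled Model Loss

Let $\Omega$ be a bounded domain, possibly in space-time, or a torus, with normalized Lebesgue measure. The network $u_\theta$ has parameters in a real separable Hilbert space with norm $|\cdot|$. All $L^2$ norms are written $\|\cdot\|$. For a Hilbert-valued random variable we put $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

### 2.1 Data loss

Let $u^*$ be the exact solution, $v_\theta=u_\theta-u^*$ the error, and $\Phi_\theta=D_\theta u_\theta$. The data loss is $\|v_\theta\|^2$, and pre-training is the flow $\dot\theta=-\Phi_\theta^*v_\theta$. Along it, $\frac{d}{dt}\log\|v_\theta\|=-1/T_0(\theta)$, where

$$T_0(\theta)=\|v_\theta\|^2/|\Phi_\theta^*v_\theta|^2\in(0,\infty].$$

Thus $T_0$ is the current time scale of data training.

### 2.2 Model loss

Let $\mu$ be a probability measure with full support on a compact set $Z$ of collocation points, and let $r_\theta(z)$ be the residual. For the Poisson problem, $Z$ is the disjoint union of $\overline\Omega$ and $\partial\Omega$, and $\mu$ is a mixture of the two uniform measures. The residual is $\Delta v_\theta$ on the first part and a fixed multiple of $v_\theta$ on the second.

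The model loss is $\ell(\theta)=\int r_\theta^2\,d\mu$. After the switch we run

$$\theta_{k+1}=\theta_k-\frac{\eta_k}{B_k}\sum_{i=1}^{B_k}r_{\theta_k}(z_{k,i})\,\nabla_\theta r_{\theta_k}(z_{k,i}).\tag{1}$$

The points $z_{k,i}$ are independent with law $\mu$. The starting point $\theta_0$ and the schedule $(\eta_k,B_k)$ are deterministic. We write $v_k=v_{\theta_k}$, $r_k=r_{\theta_k}$ and $\ell_k=\mathbb E\,\ell(\theta_k)$.

### 2.3 Regular parameters

Fix $\Lambda\ge1$ and $\kappa,\delta>0$. A parameter is *regular* if the following conditions hold on the closed ball of radius $\delta$ around it.

1. The values $r_\theta(z)$, and the first two $\theta$-derivatives of $r_\theta(z)$ and of $u_\theta\in L^2(\Omega)$, have norm at most $\Lambda$.
2. For every $a\in L^2(\mu)$,
$$\operatorname{Var}_{z\sim\mu}\big(a(z)\,\Phi_\theta\nabla_\theta r_\theta(z)\big)\ge\kappa\|a\|^2.\tag{2}$$

Condition (2) is mild.

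**Lemma 1 (Nondegeneracy).** *Let $u_\theta$ be a finite network with smooth activation. Let $r_\theta(z)$ be a smooth function of $z$ and of finitely many derivatives of $u_\theta$ at $z$. Suppose the vectors $\nabla_\theta r_\theta(z)$, $z\in Z$, are all nonzero and not all parallel. Then $\theta$ is regular for some $\Lambda,\kappa,\delta$. The same constants can be used on any compact set of such parameters.*

For the Poisson problem and a network with an output bias, it suffices that the Laplacians of the last hidden neurons have no common zero in $\overline\Omega$.

### 2.4 The kernel regime

For linear equations, the *kernel regime* is the usual infinite-width model [5, 6]:

$$u_\theta=u_{\rm init}+\Phi\theta,\qquad r_\theta=r_{\rm init}+\Psi\theta,\qquad(\Psi\theta)(z)=g_z\cdot\theta.$$

Here $K=\Phi\Phi^*$ is the neural tangent kernel, and we put $G=\Psi\Psi^*$. We scale the parameters so that $|g_z|\le1$ and $K(x,x)\le1$. We always assume (2). Some results also need the following condition.

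**(W)** There is a compact injective operator $S$ with $v_\theta=Sr_\theta$ for all $\theta$. The operators $K$ and $G$ are injective. For some $C_0$ and $\vartheta\in(0,1)$,
$$\sup_z|g_z\cdot h|\le C_0\|\Psi h\|^\vartheta|h|^{1-\vartheta}\quad\text{for all }h.$$

These assumptions hold for the Poisson problem on a smooth domain, with $u^*\in H^2$ and a two-layer tanh network with Gaussian weights and biases:

- The solution operator $S$ is injective and maps $L^2$ data boundedly into $H^{1/2}(\Omega)$ [18].
- The range of $\Phi$ is dense in $C^2(\overline\Omega)$ [19], so the range of $\Psi$ is dense in $C(Z)$. This gives the injectivity of $K$ and $G$. It also gives (2), by the proof of Lemma 1.
- The map $z\mapsto g_z$ is Lipschitz, so the last inequality is the Gagliardo–Nirenberg inequality.

Below, $c,C,\tau,\eta_*$ are positive constants. For general networks they depend only on $\Lambda,\kappa,\delta$. In the kernel regime they depend only on the kernel and the equation, and never on the target or the schedule.

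## 3 Increase in Error After the Switch

**Theorem 1 (Error floor for general networks).** *There are $\tau,c>0$ with the following properties.*

*(a) If $\theta_0$ is regular and $\sum_{i<k}\eta_i\le\tau$, then $\ell_0/2\le\ell_k\le2\ell_0$ and*

$$\mathbb E\|v_k\|^2\ \ge\ \operatorname{Var}u_{\theta_k}\ \ge\ \frac\kappa8\,\ell_0\sum_{i<k}\frac{\eta_i^2}{B_i}.$$

*(b) Let $\eta_k=\eta\le\tau$, $B_k=B$ and $k_*=\lfloor\tau/\eta\rfloor$. For every $j\ge0$,*

$$\mathbb E\|v_{j+k_*}\|^2\ \ge\ c\,\frac\eta B\,\mathbb E\big[\ell(\theta_j)\mathbf 1_{\{\theta_j\text{ regular}\}}\big].$$

*(c) In the setting of (b), if $\theta_0$ is regular and $\sup_z r_0(z)^2\le(B/\eta)\ell_0$, then*

$$\mathbb P\big(\|v_{k_*}\|^2\ge c\,\eta\ell_0/B\big)\ge c.$$

*In the kernel regime, (a) and (b) hold with every parameter counted as regular.*

The squared error therefore jumps by a factor of at least $c(\eta/B)\ell_0/\|v_0\|^2$. For an elliptic equation of order $m$ and an error of frequency $\xi$, the ratio $\ell_0/\|v_0\|^2$ has order $|\xi|^{2m}$. Part (b) shows that the floor applies at every later time, however far the features have moved. Part (c) shows that the jump is not a rare event when the samples resolve the residual.

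In the kernel regime, pre-training itself makes this ratio large. Let $\Pi_j$ be the projection onto the $j$ leading eigenfunctions of $K$. These are the modes that the data loss learns first.

**Theorem 2 (Height and persistence of the jump).** *In the kernel regime, fix constants $\eta\le\eta_*$ and $B$.*

*(a) For every starting point and every $k\ge1$,*
$$\mathbb E\|v_k\|^2\ge c\,\frac\eta B\min\{1,\eta k\}\,\ell_k.$$

*(b) Assume (W). For every $\epsilon>0$ there is $j$ such that, for every starting point and every $k\ge1$,*
$$\mathbb E\|\Pi_jv_k\|^2\ge(1-\epsilon)\,\mathbb E\|v_k\|^2.$$

*(c) Assume (W). Pre-train for time $T$, so that $v_0=e^{-TK}w$ with $w=u_{\rm init}-u^*$. Suppose $w$ is not a finite sum of eigenfunctions of $K$. Then, as $T\to\infty$,*

$$\frac{\ell_0}{\|v_0\|^2}\to\infty,\qquad\frac{\|\Pi_jv_0\|}{\|v_0\|}\to0\ \text{ for each }j,\qquad\sup_k\frac{\|\mathbb Ev_k\|}{\|\mathbb Er_k\|}\to0.$$

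*For all large $T$ and all $N$,*

$$c\,\frac\eta B\,\ell_0\le\sup_k\mathbb E\|v_k\|^2\le C\,\frac\eta B\,\ell_0,\qquad\sum_{k\le N}\mathbb E\|v_k\|^2\le C\,\frac\eta B\sum_{k\le N}\ell_k.$$

So the jump factor tends to infinity for every fixed step size and batch size. The mean $\mathbb Ev_k$ is the error of gradient descent with exact gradients. By (c), any jump it makes is asymptotically smaller than the jump caused by sampling.

Parts (b) and (c) also give a change of spectrum of the kind reported in [1]. Before the switch, a vanishing share of the error lies in the leading modes. At every step after it, almost all of the mean-square error does.

## 4 The Cost of Avoiding the Jump

One may try to avoid the jump by warm-up, smaller steps or larger batches. For a run of $N$ steps, define the number of samples and the cumulative error:

$$n=\sum_{k<N}B_k,\qquad\mathcal A=\sum_{k<N}B_k\,\mathbb E\|v_{k+1}\|^2.$$

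Put $\Gamma=1$ if $\eta_k/B_k$ is nonincreasing, and $\Gamma=1+\log n$ otherwise.

**Theorem 3 (Trade-off for general networks).** *Let $\theta_0$ be regular and $\varepsilon=\|v_0\|>0$. Assume the stability estimate $\|v_\theta\|\le\Lambda\|r_\theta\|$ for $|\theta-\theta_0|\le\delta$. Take any schedule with $\eta_k\le\eta_*$ that achieves $\mathbb E\|v_N\|^2\le\varepsilon^2/8$. Then its jump factor $J=\max_{k\le N}\mathbb E\|v_k\|^2/\varepsilon^2$ satisfies*

$$nJ\ \ge\ \frac{\mathcal A}{\varepsilon^2}\ \ge\ \frac{c\,\min\{T_0(\theta_0),\,1/\varepsilon\}}{\Gamma\,\log(2+\ell_0/\varepsilon^2)}.$$

The size of the steps does not appear on the right. When $T_0\le1/\varepsilon$, a refinement with bounded jump needs at least about $T_0$ samples. This is the time scale on which data training was already improving.

In the kernel regime the comparison holds for every target and every horizon. Let $v_k^{\rm data}$ be the error of SGD on the data loss, started at $\theta_0$, with step $1/2$ and one uniform sample per step.

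**Theorem 4 (Speed limit for the model loss).** *In the kernel regime, for every target, every starting point and every schedule with $\eta_k\le\eta_*$,*

$$\sum_{k<n}\mathbb E\|v_k^{\rm data}\|^2\ \le\ 4\inf_h\big\{|h|^2+n\|v_0+\Phi h\|^2\big\}\ \le\ C\,\Gamma\,\mathcal A.$$

The first inequality is the classical bound for online least squares [16]. The new statement is that the same quantity bounds the cumulative error of every sampled model loss from *below*.

Condition (W) is not needed. The theorem therefore applies to heat and wave equations and to losses that match derivatives, as long as (2) holds.

## 5 Frequency Bias under the Sampled Model Loss

In the *periodic case* of the kernel regime, $\Omega=Z=(\mathbb R/2\pi\mathbb Z)^d$ and $\mu$ is uniform. The kernel is translation invariant, with eigenvalues $\hat K(\xi)>0$. The residual is $r=p(D)v$ for a real constant-coefficient operator with $|p(\xi)|\ge1$.

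The eigenvalues of $G$ are then $\nu_\xi=|p(\xi)|^2\hat K(\xi)$, and our scaling means $\sum_\xi\nu_\xi\le1$. Condition (2) is automatic, because the variance in it equals $\sum_\xi|p(\xi)|^2\hat K(\xi)^2(\|a\|^2-|\hat a(\xi)|^2)$.

### 5.1 The error spectrum

**Theorem 5 (Reversed frequency principle).** *In the periodic case, fix $\eta\le1/2$ and $B$. For every starting point with $v_0\ne0$ and every $\xi$,*

$$\lim_{k\to\infty}\frac{\mathbb E|\hat v_k(\xi)|^2}{\ell_k}=\frac{\eta\,\hat K(\xi)}{2B-\eta(B-1)\nu_\xi}.$$

For small $\eta$ the limit is $(1+O(\eta))\,\eta\hat K(\xi)/(2B)$. To leading order it depends on neither the target nor the equation. The faster the data loss learns a frequency, the larger its eventual error under the sampled model loss.

**Example (Slow recovery).** Write $\langle\xi\rangle=1+|\xi|$. Suppose

$$\hat K\asymp\langle\xi\rangle^{-2s},\qquad|p|\asymp\langle\xi\rangle^m,\qquad|\hat w|^2\asymp\langle\xi\rangle^{-2\beta-d},\qquad0<m<\beta<s.$$

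Fix $\eta\le\eta_*$ and $B$. In this example, constants may depend on all these data.

Pre-training for time $T$ gives $\|v_0\|^2\asymp T^{-\beta/s}$. After $k$ further steps, the frequencies of $\mathbb Er_k$ above $M=\max\{T^{1/(2s)},k^{1/(2s-2m)}\}$ have shrunk by at most a constant factor. Hence $\ell_k\ge cM^{-2(\beta-m)}$. By Theorem 2(a), for large $T$,

$$\mathbb E\|v_k\|^2>\|v_0\|^2\quad\text{for all }1\le k\le c\,T^{\gamma},\qquad\gamma=\frac{\beta(s-m)}{s(\beta-m)}>1.$$

Recovery thus takes polynomially longer than the entire pre-training.

### 5.2 Residual continuation

The noise is proportional to the residual being fitted, so we keep that residual small. For $0\le k<N$, replace the factor $r_{\theta_k}(z)$ in (1) by

$$y_k(z)=r_{\theta_k}(z)-(1-k/N)\,r_{\theta_0}(z).\tag{3}$$

This is the Newton homotopy of numerical continuation [17]. It needs a frozen copy of the pre-trained network and no solution data.

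**Proposition 1 (A switch without a jump).** *In the kernel regime, assume (W) and use (3) with constants $\eta\le\eta_*$ and $B$. For every starting point,*

$$\max_{k\le N}\mathbb E\big\|v_k-(1-k/N)v_0\big\|^2\to0\qquad(N\to\infty).$$

We compare this method with every *adaptive reweighting*

$$\theta_{k+1}=\theta_k-a_k(z_k)\,g_{z_k},\qquad z_k\sim\mu.\tag{4}$$

Here $a_k\in L^2(\mu)$ may depend in any way on the past, and even on the exact solution. The class includes adaptive step sizes, spatial weights, nonlinear functions of the residual, and any frequency weighting of the residual.

**Theorem 6 (Optimal jump-free speed).** *In the periodic case, let $v_0=\sqrt2\cos(\xi\cdot x)$ with $\xi\ne0$. Use one sample per step for the sampled methods. Consider the least $N$ for which*

$$\max_{k\le N}\mathbb E\|v_k\|^2\le2\qquad\text{and}\qquad\mathbb E\|v_N\|^2\le\tfrac12.$$

*Up to constants independent of $\xi$, it is given by the table below. In the first three rows we optimize over nonincreasing steps $\eta_k\le\eta_*$. The last row is attained by residual continuation.*

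| Method | Least number of steps |
|---|---|
| Data loss, sampled | $1/\hat K(\xi)$ |
| Model loss, exact gradient | $1/(\lvert p(\xi)\rvert^2\hat K(\xi))$ |
| Model loss, sampled | $1/\hat K(\xi)$ |
| Best adaptive reweighting (4) | $1/(\lvert p(\xi)\rvert\,\hat K(\xi))$ |

The second row is the preference for high frequencies discussed in [1, 7, 8, 9]. The third shows that sampling removes it when no jump is allowed. The fourth is the geometric mean of the two.

## 6 Discussion

Pre-training leaves an error that is small but oscillatory. Sampling its residual turns it into a smooth error whose size is set by the derivatives of the old one. The quality of a warm start is therefore governed by $(\eta/B)\ell_0$ as well as by the data loss. A schedule can trade the height of the jump against the number of samples. Residual continuation improves on this trade-off.

Our results concern the iterates of plain SGD with independent points. We have not treated Adam, momentum, iterate averaging, adaptive sampling distributions or structured quadrature. Apart from Theorem 1(c), the statements are in mean square.

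The experiments in [1] use Adam, and their Poisson experiment uses a fixed grid. We therefore do not claim that sampling is the only cause of the jumps seen there. We have shown that it is a sufficient cause, and that under (W) it dominates the jump of exact gradient descent after long pre-training.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Put $g_z=\nabla_\theta r_\theta(z)$ and $\phi_z=\Phi_\theta g_z$. If $\Phi_\theta h=0$, then all spatial derivatives of $\Phi_\theta h$ vanish on $\overline\Omega$. By the chain rule, $g_z\cdot h=0$ for all $z$. So $\Phi_\theta$ is injective on the span of the $g_z$. Hence the $\phi_z$ are nonzero and not all parallel.

Let $e_z=\phi_z/\|\phi_z\|$. The positive operator $W=\int e_z\otimes e_z\,d\mu$ has trace one and rank at least two, so $\|W\|<1$. With $f(z)=a(z)\|\phi_z\|$,

$$\operatorname{Var}(a(z)\phi_z)=\|f\|^2-\Big\|\int f(z)e_z\,d\mu\Big\|^2\ge(1-\|W\|)\min_z\|\phi_z\|^2\,\|a\|^2.$$

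This constant is positive and locally continuous in $\theta$. The derivative bounds and the uniformity follow from compactness. ∎

**Proof of Theorem 1.** Write $\operatorname{sd}=\sqrt{\operatorname{Var}}$, which is a seminorm. For an independent copy $X'$ we have $2\operatorname{Var}X=\mathbb E\|X-X'\|^2$. Therefore

$$\operatorname{sd}F(X)\le\operatorname{Lip}(F)\operatorname{sd}X.\tag{5}$$

We take $\tau\le1$ small in terms of $\Lambda,\kappa,\delta$, with $\Lambda^2\tau\le\delta/2$. The proof then also applies at every point within $\delta/2$ of a regular parameter.

*(a)* Write (1) as $\theta_{i+1}=\theta_i-\eta_i\hat F_i$. Since $|\hat F_i|\le\Lambda^2$, the iterates stay in the ball $\mathcal B$ of radius $\Lambda^2\tau$ around $\theta_0$.

We also have $\mathbb E|\hat F_i|^2\le\Lambda^2\ell_i$ and $\|r_{i+1}-r_i\|\le\Lambda\eta_i|\hat F_i|$. Thus

$$\big|\sqrt{\ell_{i+1}}-\sqrt{\ell_i}\big|\le\Lambda^2\eta_i\sqrt{\ell_i}.$$

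For small $\tau$ this gives $\ell_0/2\le\ell_i\le2\ell_0$ for all $i\le k$.

The mean gradient $F(\theta)=\int r_\theta\nabla_\theta r_\theta\,d\mu$ is $2\Lambda^2$-Lipschitz on $\mathcal B$. Put

$$\zeta_i=\hat F_i-F(\theta_i),\qquad M_j=\sum_{i<j}\eta_i\zeta_i,\qquad s^2=\sum_{i<k}\frac{\eta_i^2\ell_i}{B_i}.$$

The $\zeta_i$ are martingale differences. By the derivative bounds and (2),

$$\mathbb E|\zeta_i|^2\le\Lambda^2\ell_i/B_i,\qquad\mathbb E\|\Phi_{\theta_i}\zeta_i\|^2\ge\kappa\ell_i/B_i.$$

Since $\theta_j=\theta_0-\sum_{i<j}\eta_iF(\theta_i)-M_j$, inequality (5) gives

$$\max_{j\le k}\operatorname{sd}\theta_j\le\Lambda s+2\Lambda^2\tau\max_{j\le k}\operatorname{sd}\theta_j.$$

Hence $\operatorname{sd}\theta_j\le2\Lambda s$ for $j\le k$, and $\operatorname{sd}(\theta_k+M_k)\le4\Lambda^3\tau s$.

On $\mathcal B$ we have $\|\Phi_\theta-\Phi_{\theta_0}\|\le\Lambda^3\tau$. By (5), and by the orthogonality of martingale differences,

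$$\operatorname{sd}(u_{\theta_k}-\Phi_{\theta_0}\theta_k)\le2\Lambda^4\tau s,\qquad\operatorname{sd}(\Phi_{\theta_0}M_k)\ge(\sqrt\kappa-\Lambda^4\tau)s.$$

Now decompose

$$u_{\theta_k}=-\Phi_{\theta_0}M_k+\Phi_{\theta_0}(\theta_k+M_k)+(u_{\theta_k}-\Phi_{\theta_0}\theta_k).$$

It follows that $\operatorname{sd}u_{\theta_k}\ge(\sqrt\kappa-7\Lambda^4\tau)s\ge\sqrt\kappa\,s/2$. Together with $\ell_i\ge\ell_0/2$, this proves (a).

In the kernel regime, $F$ is globally $1$-Lipschitz and $\Phi$ is constant. The same proof works with $\Lambda=1$, without the ball or a bound on $r$.

*(b)* Condition on $\theta_j$, apply (a), and use $k_*\eta\ge\tau/2$.

*(c)* Put $s_0^2=\eta\ell_0/B$. We use the Burkholder–Rosenthal inequality [20]. For a Hilbert-valued martingale with increments $d_i$, it states that

$$\Big\|\sum_i d_i\Big\|_{L^4(\mathbb P)}\le C\Big\|\Big(\sum_i\mathbb E_{i-1}|d_i|^2\Big)^{1/2}\Big\|_{L^4(\mathbb P)}+C\big\|\max_i|d_i|\big\|_{L^4(\mathbb P)},$$

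with an absolute constant $C$. We apply it to $M_j$, revealing one sample at a time. Since $\sup|r_{i+1}|\le(1+\Lambda^2\eta)\sup|r_i|$, each increment is at most $4\Lambda(\eta/B)\sup|r_0|\le4\Lambda s_0$.

Let $\bar\theta_j$ be gradient descent with exact gradients, and put $\rho=\max_{j\le k_*}\|\theta_j-\bar\theta_j\|_{L^4(\mathbb P)}$. As in (a), $\ell(\bar\theta_j)\le2\ell_0$. Hence $\|r_j\|\le\sqrt{2\ell_0}+\Lambda|\theta_j-\bar\theta_j|$. The Lipschitz bound on $F$ now gives

$$\rho\le2\max_{j\le k_*}\|M_j\|_{L^4(\mathbb P)}\le C\Lambda\sqrt{\eta\tau/B}\,\big(\sqrt{2\ell_0}+\Lambda\rho\big)+C\Lambda s_0.$$

Since $\sqrt{\eta\tau/B}\le\tau$, we obtain $\rho\le Cs_0$ for small $\tau$.

Let $D$ be the $L^2(\Omega)$ distance between two independent copies of $u_{\theta_{k_*}}$. Then $\mathbb ED^2\ge cs_0^2$ by (a), and $\mathbb ED^4\le Cs_0^4$. The Paley–Zygmund inequality gives $\mathbb P(D\ge cs_0)\ge c$. On this event, at least one copy is at distance at least $cs_0/2$ from $u^*$. ∎

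## Appendix B. Proofs of Theorem 2 and Proposition 1

Put $P=I-\eta G$ and $G_z=\Psi g_z$.

**Lemma 2 (Upper bound on the noise).** *Assume (W) or the periodic case, and let $\eta\le1$. For deterministic $y_0,f\in L^2(\mu)$, let*

$$y_{k+1}=y_k-\frac\eta B\sum_{i=1}^By_k(z_{k,i})G_{z_{k,i}}+f.$$

*There are numbers $q_a\ge0$ such that*

$$\operatorname{Var}y_k\le\sum_{a<k}q_a\,\mathbb E\|y_{k-1-a}\|^2,\qquad\sum_{a\ge0}q_a\le C_1\frac\eta B.$$

*Here $C_1$ depends only on $C_0$ and $\vartheta$, and $C_1=1$ in the periodic case. If $C_1\eta\le1/2$, then*

$$\max_{k\le N}\mathbb E\|y_k\|^2\le2\max_{k\le N}\|\mathbb Ey_k\|^2.$$

*Proof.* The recursion is $y_{k+1}=Py_k+f$ plus a martingale difference. By orthogonality, the variance bound holds with

$$q_a=\frac{\eta^2}B\sup_z\|P^aG_z\|^2.$$

In the periodic case, $\|P^aG_z\|^2=\sum_\xi\nu_\xi^2(1-\eta\nu_\xi)^{2a}$. The sum over $a$ is at most $1/\eta$.

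Under (W), let $A=\Psi^*\Psi$, so that $\|P^aG_z\|^2=g_z\cdot A(I-\eta A)^{2a}g_z$. Let $h$ be the spectral component of $g_z$ for $A$ in $(2^{-l-1},2^{-l}]$. Then $|h|^2=g_z\cdot h\le C_02^{-l\vartheta/2}|h|$. Hence

$$\|P^aG_z\|^2\le C_0^2\sum_{l\ge0}2^{-l(1+\vartheta)}(1-\eta2^{-l-1})^a.$$

The sum over $a$ is at most $C_1/\eta$, with $C_1=2C_0^2/(1-2^{-\vartheta})$.

The last claim follows from $\mathbb E\|y_k\|^2=\|\mathbb Ey_k\|^2+\operatorname{Var}y_k$. ∎

From now on $\eta_*\le\tau/4$. Whenever Lemma 2 is used, we also require $C_1\eta_*\le1/2$.

**Proof of Theorem 2.** *(a)* Apply Theorem 1(a) conditionally on $\theta_j$, where $j=\max\{0,k-k_*\}$. This gives $\mathbb E\|v_k\|^2\ge c(k-j)\eta^2\ell_j/B$ and $\ell_j\ge\ell_k/2$.

*(b)* By (a),

$$\mathbb E\|(I-\Pi_j)v_k\|^2\le\|(I-\Pi_j)S\|^2\ell_k\le\frac{CB}{\eta^2}\|(I-\Pi_j)S\|^2\,\mathbb E\|v_k\|^2.$$

Since $S$ is compact, $\|(I-\Pi_j)S\|\to0$.

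*(c)* The operator $K$ is compact and injective. Let $\lambda_i>0$ be its eigenvalues and $w_i$ the coefficients of $w$. For each $i$ there is $i'$ with $\lambda_{i'}<\lambda_i$ and $w_{i'}\ne0$. The $i$-th coefficient of $v_0/\|v_0\|$ has modulus at most $|w_i/w_{i'}|e^{-T(\lambda_i-\lambda_{i'})}$. So $v_0/\|v_0\|$ tends weakly to zero, which gives the second limit.

Suppose $r_0/\|v_0\|$ were bounded along a sequence $T\to\infty$. By compactness of $S$, the unit vectors $v_0/\|v_0\|$ would have a strongly convergent subsequence. This is impossible, so the first limit holds.

Thus $S(r_0/\|r_0\|)\to0$. Since $S$ is injective, $r_0/\|r_0\|$ tends weakly to zero.

Let $Q_\gamma$ be the spectral projection of $G$ on $[\gamma,1]$, which has finite rank. We have $\mathbb Er_k=P^kr_0$. The eigenvalues of $P^k$ are at most $(1-\eta\gamma)^k$ on the range of $Q_\gamma$, and at least this value on its complement. Therefore

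$$\frac{\|Q_\gamma P^kr_0\|}{\|P^kr_0\|}\le\frac{\|Q_\gamma r_0\|}{\|r_0\|}.$$

It follows that

$$\sup_k\frac{\|\mathbb Ev_k\|}{\|\mathbb Er_k\|}\le\|S(I-Q_\gamma)\|+\|S\|\frac{\|Q_\gamma r_0\|}{\|r_0\|}.$$

The second term vanishes as $T\to\infty$. The first vanishes as $\gamma\to0$, because $S$ is compact and $G$ is injective. This proves the third limit.

For large $T$ we therefore have $\|\mathbb Ev_k\|^2\le(\eta/B)\ell_k$ for all $k$. Lemma 2 with $y_k=r_k$ gives $\ell_k\le2\ell_0$ and

$$\mathbb E\|v_k\|^2\le\frac\eta B\ell_k+\|S\|^2\sum_{a<k}q_a\ell_{k-1-a}.$$

Taking the supremum and the sum over $k$ gives the two upper bounds. The lower bound is Theorem 1(b) with $j=0$. ∎

**Proof of Proposition 1.** The functions (3) satisfy the recursion of Lemma 2 with $y_0=0$ and $f=r_0/N$. Hence

$$\max_{k\le N}\mathbb E\|y_k\|^2\le2\Big(\frac1N\sum_{a<N}\|P^ar_0\|\Big)^2.\tag{6}$$

The right side tends to zero because $G$ is injective. Finally, $v_k-(1-k/N)v_0=Sy_k$. ∎

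## Appendix C. Proofs of Theorems 3 and 4

Let $t=\sum_{k<N}\eta_k$.

**Lemma 3 (Cumulative error).** *Let $\sigma\le N$ be a stopping time such that the conclusion of Theorem 1(a) holds from $\theta_k$ whenever $k<\sigma$. If all $\eta_k\le\tau/4$, then*

$$\Gamma\mathcal A\ge c\min\{t,1\}\,\mathcal W,\qquad\mathcal W=\sum_{k<N}\eta_k\,\mathbb E\big[\ell(\theta_k)\mathbf 1_{\{k<\sigma\}}\big].$$

*Proof.* For a block $I$ of consecutive indices, put $t_I=\sum_{i\in I}\eta_i$. We first show that

$$\Sigma_I:=\sum_{i,k\in I,\ i\le k}B_k\frac{\eta_i^2}{B_i}\ge\frac{t_I^2}{2\Gamma}.\tag{7}$$

If $\eta_i/B_i$ is nonincreasing, each term is at least $\eta_i\eta_k$, which gives (7). In general, put $n_i=\sum_{k\in I,\,k\ge i}B_k$. By the Cauchy–Schwarz inequality,

$$t_I^2\le\Sigma_I\sum_{i\in I}\frac{B_i}{n_i}\le(1+\log n)\Sigma_I.$$

If $t<\tau/4$, use a single block. Otherwise split the indices into blocks with $\tau/4\le t_I\le\tau$. Let $j$ be the first index of a block, and put $m_I=\mathbb E[\ell(\theta_j)\mathbf 1_{\{j<\sigma\}}]$. Applying Theorem 1(a) conditionally at time $j$ gives

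$$\sum_{k\in I}B_k\mathbb E\|v_{k+1}\|^2\ge\frac\kappa8m_I\Sigma_I,\qquad\sum_{k\in I}\eta_k\mathbb E\big[\ell(\theta_k)\mathbf 1_{\{k<\sigma\}}\big]\le2t_Im_I.$$

Combine these bounds with (7) and sum over the blocks. ∎

**Proof of Theorem 3.** Let $R=c_1\min\{\varepsilon\sqrt{T_0},\sqrt\varepsilon\}$, where $T_0=T_0(\theta_0)$ and $c_1$ is small. By stability, $\varepsilon\le\Lambda^2$, so we may assume $R\le\delta/2$.

For $|\theta-\theta_0|\le R$, Taylor's formula and stability give

$$\|v_\theta\|\ge\frac{\langle v_\theta,v_0\rangle}\varepsilon\ge\varepsilon-\frac R{\sqrt{T_0}}-\frac{\Lambda R^2}2\ge\frac\varepsilon2,\qquad\|r_\theta\|\ge\frac\varepsilon{2\Lambda}\ge2\Lambda R^2.\tag{8}$$

Let $\sigma$ be the first time that $|\theta_k-\theta_0|>R$, capped at $N$. By Markov's inequality, $\|v_N\|<\varepsilon/2$ with probability at least $1/2$. On that event the iterates have left the ball, by (8). Hence

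$$\mathbb E|\theta_\sigma-\theta_0|^2\ge R^2/2.\tag{9}$$

We bound this displacement from above in two ways. First, the Cauchy–Schwarz inequality gives

$$\mathbb E|\theta_\sigma-\theta_0|^2\le\Lambda^2t\,\mathcal W.\tag{10}$$

For the second bound, set $\sigma_0=0$ and

$$\sigma_{j+1}=\sigma\wedge\min\{k>\sigma_j:\ell(\theta_k)<\ell(\theta_{\sigma_j})/2\}.$$

By (8), the loss can be halved at most $CQ$ times before $\sigma$, where $Q=\log(2+\ell_0/\varepsilon^2)$. So there are at most $CQ$ stages.

Let $\sigma_j\le k<\sigma_{j+1}$ and $h=\theta_k-\theta_{\sigma_j}$. Then $|h|\le2R$, and Taylor's formula gives

$$\nabla_\theta r_{\theta_k}\cdot h=r_k-r_{\sigma_j}+e,\qquad\|e\|\le2\Lambda R^2\le\|r_k\|.$$

Also $\|r_{\sigma_j}\|\le\sqrt2\|r_k\|$ by the definition of $\sigma_{j+1}$. Conditionally on the past,

$$\mathbb E_k|\theta_{k+1}-\theta_{\sigma_j}|^2-|h|^2\le-2\eta_k\langle r_k,r_k-r_{\sigma_j}+e\rangle+\Lambda^2\eta_k^2\ell(\theta_k)\le4\eta_k\ell(\theta_k).$$

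Summing over $k$ and $j$ gives $\sum_j\mathbb E|\theta_{\sigma_{j+1}}-\theta_{\sigma_j}|^2\le4\mathcal W$. By the Cauchy–Schwarz inequality over the stages,

$$\mathbb E|\theta_\sigma-\theta_0|^2\le CQ\,\mathcal W.\tag{11}$$

Lemma 3 applies because $R\le\delta/2$. Together with (9)–(11), it gives

$$R^2\le CQ\min\{t,1\}\,\mathcal W\le CQ\,\Gamma\mathcal A.$$

Finally, $R^2=c_1^2\varepsilon^2\min\{T_0,1/\varepsilon\}$ and $\mathcal A\le nJ\varepsilon^2$. ∎

**Proof of Theorem 4.** Fix $h$ and put $v_h=v_0+\Phi h$. Consider SGD on the data loss, and let $d_k=\theta_k^{\rm data}-\theta_0-h$. Since $K(x,x)\le1$,

$$\begin{aligned}\mathbb E|d_{k+1}|^2-\mathbb E|d_k|^2&\le-\mathbb E\langle v_k^{\rm data},v_k^{\rm data}-v_h\rangle+\tfrac14\mathbb E\|v_k^{\rm data}\|^2\\&\le-\tfrac14\mathbb E\|v_k^{\rm data}\|^2+\tfrac12\|v_h\|^2.\end{aligned}$$

Summing over $k<n$ gives the first inequality.

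For the model loss, let $h_j=\mathbb E\theta_j-\theta_0=-\sum_{k<j}\eta_k\Psi^*\mathbb Er_k$. Use Lemma 3 with $\sigma=N$. The Cauchy–Schwarz inequality gives $|h_j|^2\le t\,\mathcal W$.

Next, expand $r_0$ in eigenfunctions of $G$. For an eigenvalue $\nu>0$, put $\pi_k=\prod_{i<k}(1-\eta_i\nu)\in[0,1]$. A component with coefficient $b$ contributes to $|h_j|^2$ the amount

$$b^2\frac{(1-\pi_j)^2}\nu\le b^2\frac{1-\pi_j^2}\nu\le2\sum_{k<j}\eta_k\,b^2\pi_k^2.$$

The null space of $G$ contributes nothing. Hence $|h_j|^2\le2\sum_{k<j}\eta_k\|\mathbb Er_k\|^2\le2\mathcal W$. By Lemma 3,

$$|h_j|^2\le C\,\Gamma\mathcal A\qquad\text{for all }j\le N.\tag{12}$$

Choose $j\in\{1,\dots,N\}$ minimizing $\mathbb E\|v_j\|^2$. Then $n\|v_0+\Phi h_j\|^2=n\|\mathbb Ev_j\|^2\le\mathcal A$. Taking $h=h_j$ proves the second inequality. ∎

## Appendix D. Proofs of Theorems 5 and 6

**Proof of Theorem 5.** Put

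$$x_k(\xi)=\mathbb E|\hat r_k(\xi)|^2,\qquad b_\xi=\frac{\eta^2\nu_\xi^2}B,\qquad D_\xi=(1-\eta\nu_\xi)^2-b_\xi\in[0,1).$$

The update reads

$$\hat r_{k+1}(\xi)=\hat r_k(\xi)-\frac{\eta\nu_\xi}B\sum_{j=1}^Br_k(z_{k,j})e^{-i\xi\cdot z_{k,j}}.$$

Taking second moments gives

$$x_{k+1}(\xi)=D_\xi x_k(\xi)+b_\xi\ell_k,\qquad\ell_k=\sum_\xi x_k(\xi).\tag{13}$$

The main step is to show that $\ell_{k+1}/\ell_k\to1$. Define

$$\omega_a=\sum_\xi b_\xi D_\xi^a,\qquad U_0=1,\qquad U_j=\sum_{a<j}\omega_aU_{j-1-a}.$$

Solving (13) gives

$$\ell_k=\sum_\xi x_0(\xi)\,H_k(D_\xi),\qquad H_k(x)=\sum_{j=0}^kU_jx^{k-j}.$$

The sequence $U_j$ has three properties.

- It is bounded by $1$, because $\sum_a\omega_a=\sum_\xi b_\xi/(1-D_\xi)\le\eta/B<1$.
- It is log-convex for $j\ge1$. Indeed, $U_{j+1}=\langle\sqrt b,\mathcal M^j\sqrt b\rangle$ for the positive semidefinite operator $\mathcal M=\operatorname{diag}(D)+\sqrt b\otimes\sqrt b$ on $\ell^2(\mathbb Z^d)$.
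- It satisfies $U_{j+1}\ge b_\xi D_\xi^j$ for every $\xi$, and $\sup_\xi D_\xi=1$.

So, for $j\ge1$, the ratios $U_{j+1}/U_j$ increase to a limit, and the limit is $1$. In particular, $U_j$ is nonincreasing.

Fix $\gamma\in(0,1)$. For $0\le x\le\gamma$, dominated convergence gives $H_k(x)/U_k\to1/(1-x)$ uniformly. Hence $H_{k+1}/H_k\to1$ uniformly on $[0,\gamma]$.

For $\gamma\le x\le1$, we use

$$H_{k+1}=xH_k+U_{k+1},\qquad H_k\ge U_{k+1}\sum_{a\le k}\gamma^a.$$

These give $\gamma\le H_{k+1}/H_k\le2-\gamma+o(1)$. Since $\gamma$ is arbitrary, $H_{k+1}/H_k\to1$ uniformly on $[0,1]$. Therefore $\ell_{k+1}/\ell_k\to1$.

It follows that $\ell_{k-a}/\ell_k\le C_\gamma\gamma^{-a}$ for every $\gamma\in(0,1)$ and all $a\le k$. By (13) and dominated convergence,

$$\frac{x_k(\xi)}{\ell_k}=\frac{D_\xi^kx_0(\xi)}{\ell_k}+b_\xi\sum_{a<k}D_\xi^a\frac{\ell_{k-1-a}}{\ell_k}\ \longrightarrow\ \frac{b_\xi}{1-D_\xi}=\frac{\eta\nu_\xi}{2B-\eta(B-1)\nu_\xi}.$$

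Dividing by $|p(\xi)|^2$ completes the proof. ∎

**Proof of Theorem 6.** Write $p,\hat K,\nu$ for the values at $\xi$. Then $\|v_0\|=1$ and $\ell_0=|p|^2$. The solution operator $S=p(D)^{-1}$ has norm at most $1$. Any run that meets the two requirements satisfies

$$|\langle v_0,\mathbb Ev_N-v_0\rangle|\ge1-2^{-1/2}.\tag{14}$$

*Exact gradient.* Here $v_N=\prod_{k<N}(1-\eta_k\nu)\,v_0$. The least $N$ therefore has order $1/\nu$.

*Sampled model loss.* Since $|\Phi^*v_0|^2=\hat K$, inequality (14) gives $|h_N|^2\ge c/\hat K$. On the other hand, (12) holds with $\Gamma=1$ and $\mathcal A\le2N$. So $N\ge c/\hat K$.

Conversely, take the constant step $\eta=\min\{\eta_*,1/8\}/|p|^2$. Lemma 2 gives

$$\operatorname{Var}v_k\le\operatorname{Var}r_k\le2\eta|p|^2\le1/4.$$

Moreover, $\|\mathbb Ev_k\|^2=(1-\eta\nu)^{2k}$. This is at most $1$ for all $k$, and at most $1/4$ once $k\ge1/(\eta\nu)$. Hence $N\le C/\hat K$.

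*Sampled data loss.* This is the previous case with the symbol $p\equiv1$. We take $\eta_*$ small enough for both symbols.

*Adaptive reweighting.* Applying (2) conditionally on the past gives

$$\kappa\,\mathbb E\|a_k\|^2\le\mathbb E\|v_{k+1}\|^2\le2.$$

Since $\|\Psi\Phi^*v_0\|=|p|\hat K$, it follows that

$$|\langle v_0,\mathbb E(v_{k+1}-v_k)\rangle|=|\langle\Psi\Phi^*v_0,\mathbb Ea_k\rangle|\le|p|\hat K\sqrt{2/\kappa}.$$

Summing over $k$ and using (14) gives $N\ge c/(|p|\hat K)$.

Residual continuation has the form (4), with $a_k=\eta y_k$. Take $\eta=\eta_*$. Inequality (6) uses only Lemma 2, so it holds in the periodic case. It gives

$$\max_{k\le N}\mathbb E\|y_k\|^2\le2\Big(\frac{|p|}{N\eta\nu}\Big)^2\le\frac18\qquad\text{if }N\ge\frac4{\eta|p|\hat K}.$$

Since $v_k=(1-k/N)v_0+Sy_k$, we conclude that $\mathbb E\|v_k\|^2\le(1+8^{-1/2})^2<2$ for all $k\le N$, and $\mathbb E\|v_N\|^2\le1/8$. ∎
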